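# Generalized Straight-Through Estimators Without Linearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate-chain-rule estimators turn the loss gradient at one discrete sample into a gradient for the distribution parameters. Hooper and Shekhovtsov (2026) characterized the estimators that are linear in the loss and unbiased for linear losses. We remove the linearity axiom: for every embedding and every $m\ge2$, we determine all measurable estimators that are unbiased for polynomial losses of degree $m$. For quadratic losses, linearity is automatic, up to a baseline, exactly when the number of states exceeds the affine dimension of the embedding by at most two. It follows that two invariance axioms single out ZGR/ReinMax, and that the known minimum variance estimators remain optimal against all nonlinear competitors. When quadratic bias is only penalized, linear estimators are optimal, apart from degenerate cases, exactly for Gaussian loss slopes. For heavy-tailed slopes they can lose an unbounded factor in the proxy objective.

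## 1 INTRODUCTION

Backpropagation through a discrete random variable needs a rule that maps the incoming gradient to an outgoing one. Straight-through (ST) and its refinements multiply by a surrogate Jacobian. Hooper and Shekhovtsov (2026) derived this form from two axioms, linearity in the loss and unbiasedness for linear losses. They called the resulting class Generalized Straight-Through (GST) and minimized variance over it, subject to zero or bounded bias for quadratic losses.

Linearity excludes many cheap operations, such as clipping, normalizing or projecting the incoming gradient. Optimality within GST says nothing about rules that use them. It is therefore natural to ask which estimators appear when linearity is dropped, and whether any of them is better.

We answer both questions. Unbiasedness for linear losses alone permits arbitrary nonlinear behavior. From quadratic losses onward, every estimator is a GST estimator plus a baseline and polynomial corrections, which we describe completely (Theorem 1). We find sharp conditions under which no corrections exist (Proposition 1). Using them, we reduce the whole class to ZGR by invariance alone (Theorem 2). Finally, we show that nonlinearity never lowers the proxy variance under exact bias constraints (Theorem 3), but does improve the proxy bias-variance trade-off for non-Gaussian slopes (Theorem 4).

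## 2 BACKGROUND AND RELATED WORK

Let $x$ take $K\ge2$ values in $\mathcal X$ with probabilities $\pi_x=p(x;\eta)>0$. State $x$ is embedded at $\phi_x\in\mathbb R^d$. These points are distinct, except in Section 3.2, and their affine hull has dimension $\delta$. Coordinates of $\eta$ can be treated separately, so we fix one and denote the derivative in it by a dot. The quantity to estimate is

$$J[\mathcal L]=\sum_x\dot\pi_x\,\mathcal L(\phi_x).\tag{1}$$

We write $\mu$ and $V$ for the mean and covariance of $\phi_x$, and $g=\nabla\mathcal L(\phi_x)$ for the incoming gradient. The space of polynomials on $\mathbb R^d$ of degree at most $m$ is $\mathcal P_m$.

**ST and ZGR/ReinMax** The ST estimator (Bengio et al., 2013), in the form of Shekhovtsov and Yanush (2021), is $g^\top\dot\mu$. ZGR (Shekhovtsov, 2023) is

$$h^{\rm ZGR}_x(g)=\tfrac12\,g^\top\Big(\dot\mu+\frac{\dot\pi_x}{\pi_x}(\phi_x-\mu)\Big).\tag{2}$$

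It is unbiased on $\mathcal P_2$ for every embedding. For softmax models it equals ReinMax (Liu et al., 2023) at unit temperature. Wang and Bui (2026) study variance-reduced variants.

**Generalized ST** Theorem 1 of Hooper and Shekhovtsov (2026) concerns estimators that see the loss only through $g$. In one coordinate of $\eta$, it says that such an estimator is linear in the loss and unbiased on $\mathcal P_1$ iff it equals

$$g^\top S_x\quad\text{with}\quad\mathbb E[S_x]=\dot\mu.\tag{3}$$

Our vector $S_x$ is $S(x)\dot\pi$ in their notation. Their minimum variance estimator (MVE) is the best member of (3) that is unbiased on $\mathcal P_2$.

**Finite-Order Estimators** He and Wu (2026) impose unbiasedness on $\mathcal P_m$ and choose the weights $S_x$ of least norm, obtaining the Fini estimators. They also recover ReinMax by replacing least norm with a symmetry principle. Their construction assumes the linear form (3).

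**Nonlinear Surrogates** SPIGOT (Peng et al., 2018), blackbox differentiation (Vlastelica et al., 2020) and implicit MLE (Niepert et al., 2021) return bounded functions of $g$. Element-wise gradient scaling (Lee et al., 2021) is positively homogeneous but not additive. All four lie outside (3).

**Linearity from Unbiasedness** The analogous question for regression is studied by Pötscher and Preinerstorfer (2022) and Lei and Wooldridge (2022). Our first step is the differencing argument used in characterizations of the normal law (Ghurye and Olkin, 1962). For $d=1$ and $m=2$, our functional equation is the classical one for webs of parallel lines (Blaschke and Bol, 1938). Lemma A.3 is closely related to the known coordinate ring of the tangential variety of a Veronese variety (Landsberg and Weyman, 2007; Oeding and Raicu, 2014).

In summary, the characterization and optimality results for GST and Fini take linearity as given, although nonlinear backward rules are in use.

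## 3 NONLINEAR GENERALIZED STRAIGHT-THROUGH

**Definition 1** (*Estimator*)**.** *An estimator is a family of Borel functions $h_x:\mathbb R^d\to\mathbb R$. It samples $x\sim\pi$ and returns $h_x(\nabla\mathcal L(\phi_x))$. It is* normalized *if $h_x(0)=0$ for all $x$.*

The functions may depend arbitrarily on $\phi$, $\pi$ and $\dot\pi$. If a method uses additional randomness, we take $h_x(g)$ to be its conditional mean. This preserves the bias and does not increase the variance.

**Axiom 1** (Linearity)**.** *For all $x,g,g'$ we have $h_x(g+g')=h_x(g)+h_x(g')$.*

**Axiom 2** (Order $m$)**.** *For all $\mathcal L\in\mathcal P_m$,*

$$\mathbb E\big[h_x(\nabla\mathcal L(\phi_x))\big]=J[\mathcal L].\tag{4}$$

For $m=1$, Axiom 2 says only that $\mathbb E[h_x(g)]=g^\top\dot\mu$, which leaves $K-1$ of the functions arbitrary. Adding Axiom 1 gives (3), because measurable additive functions are linear. We now treat every $m\ge2$ without Axiom 1.

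### 3.1 Classification

**Definition 2** (*Corrections*)**.** *Let $m,k\ge2$ and $n=k(m-1)$. The space $\mathcal N_k$ consists of the families $(R_x)$ of homogeneous polynomials of degree $k$ with the following two properties. First,*

$$\mathbb E[q(\phi_x)R_x(g)]=0\qquad\text{for all }q\in\mathcal P_{n-1},\ g\in\mathbb R^d.\tag{5}$$

*Second, the moment $M(z,g)=\mathbb E[(z^\top\phi_x)^nR_x(g)]$ satisfies*

$$M(z,g)=-M(g,z)\qquad\text{if }m=2,\tag{6a}$$

$$M(z,g)=(g^\top\nabla_z)^{k-1}\big[g^\top T(z)\big]\qquad\text{if }m\ge3,\tag{6b}$$

*where $T$ is some homogeneous polynomial vector field of degree $km-1$ with $z^\top T(z)\equiv0$.*

**Theorem 1** (Generalized ST without linearity)**.** *Let $m\ge2$. An estimator has order $m$ iff*

$$h_x(g)=b_x+g^\top S_x+\sum_{k=2}^{K-1}R^{(k)}_x(g),\tag{7}$$

*where $\mathbb E[b_x]=0$, the term $g^\top S_x$ is a GST estimator of order $m$, and $R^{(k)}\in\mathcal N_k$.*

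*The form (7) already follows if (4) holds on a nonempty open subset of $\mathcal P_m$ that is closed under adding linear functions.*

The proof is in Appendix A. By the last statement, it is enough to be unbiased for strictly convex quadratics when $m=2$, or for losses with arbitrarily small nonlinear coefficients in general.

**Corollary 1.** *For every embedding and every $m\ge2$:*

1. *A normalized estimator of order $m$ with $h_x(g)=o(\|g\|^2)$ as $\|g\|\to\infty$ is a GST estimator.*
2. *If any estimator has order $m$, then some GST estimator does.*

*Proof.* A polynomial of subquadratic growth is affine. For the second claim, take the linear part of (7). □

Thus a bounded or positively homogeneous nonlinearity cannot survive in a quadratically unbiased estimator.

Call the embedding *$m$-rigid* if $\mathcal N_k=\{0\}$ for all $k\ge2$. On a rigid embedding, Axiom 1 follows from normalization and Axiom 2, with no growth condition. On any other embedding, every GST estimator of order $m$ has nonlinear modifications of the same order.

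Let $c_j$ be the dimension of

$$\mathcal D_j=\{\alpha\in\mathbb R^{\mathcal X}:\ \mathbb E[\alpha_xq(\phi_x)]=0\ \text{ for all }q\in\mathcal P_j\}.$$

It equals $K$ minus the rank of the evaluation map on $\mathcal P_j$. In particular, it does not depend on $\pi$, and $c_1=K-\delta-1$.

**Proposition 1** (When linearity is redundant)**.**

1. *For $m=2$,*
$$\dim\mathcal N_k=\binom{d+k-1}{k}c_k+\binom{c_{k-1}-c_k}{2}.\tag{8}$$
*An embedding is $2$-rigid iff $K\le\delta+2$.*
2. *Every embedding with $K\le\delta+2m-2$ is $m$-rigid. For every $\delta\ge1$ and $m\ge2$, some embedding with $K=\delta+2m-1$ is not.*
3. *A product grid with $K_i$ levels in coordinate $i$ is $m$-rigid iff $\sum_i(K_i-1)\le2m-2$.*

The proof is in Appendix A.4. Table 1 lists the common cases.

**Table 1:** Rigidity of common embeddings.

| Embedding | Order | Rigid |
|---|---|---|
| One-hot | $m\ge2$ | always |
| 1D, $K$ levels | $m\ge2$ | iff $K\le2m-1$ |
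| $d$ bits, treated jointly | $m\ge2$ | iff $d\le2m-2$ |
| General | $m=2$ | iff $K\le\delta+2$ |

### 3.2 Invariant Estimators

A *rule* assigns an estimator $h[\phi,\pi,\dot\pi]$ to every state space with $K\ge2$, every embedding (injective or not), every positive $\pi$ and every $\dot\pi$ with zero sum. As in Definition 1 of Hooper and Shekhovtsov (2026), a rule is linear in $\dot\pi$, so that it can be composed with the Jacobian of the probability model. It need not be linear in $g$ or continuous in $\pi$.

**Axiom 3** (Projection)**.** *For every matrix $A$ with $d$ columns, $h_x[A\phi,\pi,\dot\pi](g)=h_x[\phi,\pi,\dot\pi](A^\top g)$.*

**Axiom 4** (Merging)**.** *Suppose $\mathcal X$ is partitioned into at least two classes, on each of which $\phi_x$ and $\dot\pi_x/\pi_x$ are constant. Merge each class into one state, summing $\pi$ and $\dot\pi$. Then $h_x$ equals the function that the rule assigns to the class of $x$ in the merged problem.*

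Axiom 3 says that a linear layer may be counted as part of the embedding or as part of the loss. Axiom 4 says that duplicating a state changes nothing. It adapts Chentsov's (1982) invariance under sufficient statistics.

**Theorem 2** (Uniqueness of ZGR)**.** *ZGR is the only normalized rule of order $2$ that satisfies Axioms 3 and 4.*

The proof is in Appendix B. This derivation of ZGR uses neither Axiom 1 nor a variance criterion.

## 4 MINIMUM VARIANCE ESTIMATORS

### 4.1 Proxy Criteria

Following Hooper and Shekhovtsov (2026), we measure variance on a linear loss $a^\top z$ whose slope $a$ is random and independent of $x$:

$$\bar{\mathbb V}[h]=\mathbb E_a\mathbb V_x[h_x(a)].\tag{9}$$

We assume that $\Sigma=\mathbb E[aa^\top]$ is finite and positive definite. For GST estimators, (9) depends on the law of $a$ only through $\Sigma$. For nonlinear ones, the whole law matters.

To extend their bias criterion, let $h$ be continuously differentiable and of order $1$. For symmetric $H$, its bias on $a^\top z+\varepsilon z^\top Hz$ is $\varepsilon\operatorname{tr}(HB_h(a))+o(\varepsilon)$, where

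$$B_h(a)=\mathbb E_x\big[\phi_x\nabla h_x(a)^\top+\nabla h_x(a)\phi_x^\top\big]-\sum_x\dot\pi_x\phi_x\phi_x^\top.\tag{10}$$

For a GST estimator, $B_h$ is constant and equals their matrix of biases on the monomials $z_iz_j$.

### 4.2 Polynomially Unbiased Estimators

**Theorem 3** (Optimality among all estimators)**.** *Let $m\ge2$, and suppose an estimator of order $m$ exists. Then there is $\psi\in\mathcal P_m$ such that $h^*_x(g)=g^\top\Sigma^{-1}\nabla\psi(\phi_x)$ has order $m$. For every slope law with second moment $\Sigma$ and every normalized estimator $h$ of order $m$,*

$$\bar{\mathbb V}[h]=\bar{\mathbb V}[h^*]+\mathbb E_{a,x}\big[(h_x(a)-h^*_x(a))^2\big].\tag{11}$$

The proof is in Appendix C.1. For $m=2$, the estimator $h^*$ is the MVE, and for $d=1$ it is Fini-$m$. Their optimality among linear estimators was known; see also Proposition 4.1 of He and Wu (2026). Theorem 3 extends it to all measurable normalized estimators.

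### 4.3 Parametric Trade-off

Assume now that $V$ is invertible and $\mathbb E[a]=0$. For $0<\tau<\infty$, we minimize

$$Q_\tau[h]=\bar{\mathbb V}[h]+\tfrac\tau2\,\mathbb E_a\|B_h(a)\|_F^2\tag{12}$$

over normalized $C^1$ estimators of order $1$. Restricted to GST, this is the problem defining the parametric family MVE($\tau$) of Hooper and Shekhovtsov (2026).

**Theorem 4** (Linearity and Gaussian slopes)**.** *The equation*

$$VC\Sigma^{-1}+\Sigma^{-1}CV+C/\tau=\dot V\tag{13}$$

*has a unique symmetric solution $C$. Put $h^\tau_x(g)=g^\top\big(\dot\mu+\Sigma^{-1}C(\phi_x-\mu)\big)$.*

1. *The estimator $h^\tau$ minimizes $Q_\tau$ over GST, with value $\frac12\operatorname{tr}(C\dot V)$.*
2. *If $a$ is Gaussian, $h^\tau$ minimizes $Q_\tau$ over the whole class.*
3. *If $a$ is not Gaussian and $C$ is invertible, some nonlinear estimator has strictly smaller $Q_\tau$ than every GST estimator.*

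The proof is in Appendix C.2. Equation (13) regularizes the Lyapunov equation that Hooper and Shekhovtsov obtain for the exact constraint. For $d=1$, invertibility of $C$ means simply $\dot V\neq0$.

## 5 EXAMPLES

### 5.1 Nonlinear Quadratically Unbiased Estimators

**Four integers** For $\phi_x=x\in\{0,1,2,3\}$, take $R_x(g)=(-1)^x\binom3xg^2/\pi_x$. On a quadratic loss, its mean is a third difference of a quadratic polynomial and hence zero. Adding it to ZGR gives a nonlinear estimator of order $2$.

**Regular pentagon** Identify $\mathbb R^2$ with $\mathbb C$, and let $\phi_x$ be uniform on the fifth roots of unity. Here $c_1=2$ and $c_2=0$, so (8) gives exactly one correction up to scale. It is $R_x(g)=\operatorname{Im}(\bar\phi_x^2g^2)$. Indeed, a quadratic loss has gradient $a+\lambda\phi+\nu\bar\phi$ with $\lambda$ real, and

$$\mathbb E\big[(\lambda+a\bar\phi_x+\nu\bar\phi_x^2)^2\big]=\lambda^2\in\mathbb R.$$

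Since $c_2=0$, this correction has $M\ne0$ in (6a).

### 5.2 Heavy-Tailed Slopes

The gain in Theorem 4 can be arbitrarily large. Let $d=1$ and $\dot V\ne0$. Take $a=\pm e^{\sigma Z-\sigma^2}$, with $Z$ standard normal and an independent fair sign. Then $\Sigma=1$, so for every $\sigma$ the best GST value is $\tau\dot V^2/(2+4\tau V)$.

Now softly clip the gradient in the second term of the MVE:

$$h_x(g)=g\dot\mu+\frac{\dot V}{2V}(\phi_x-\mu)\,t\tanh(g/t).$$

This gives $B_h(a)=-\dot V\tanh^2(a/t)$, and therefore

$$Q_\tau[h]\le\frac{\dot V^2t^2}{4V}+\frac{\tau\dot V^2}{2}\,\mathbb E\tanh^4(a/t).$$

For fixed $t$, the second term tends to zero as $\sigma\to\infty$, because $a\to0$ in probability. Choosing $t$ small and then $\sigma$ large makes $Q_\tau[h]$ an arbitrarily small fraction of the GST optimum.

## 6 CONCLUSION

We have classified single-sample, gradient-based estimators of every order $m\ge2$ without assuming linearity. Under exact bias constraints, linearity follows from subquadratic growth or rigidity, and it costs nothing in proxy variance. Under a bias penalty, it corresponds to assuming Gaussian slopes.

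The variance results concern the proxy criteria. In particular, (10) measures the bias of a nonlinear estimator only to first order in the curvature, and we have not tested clipping in training. For $m\ge3$ and general embeddings, Definition 2 decides rigidity by finite linear algebra, but we have no closed formula like (8). Estimators that also read the loss value or use several samples are outside our scope.

## A PROOFS: CLASSIFICATION THEOREM

### A.1 Estimators Are Polynomial

Write $\Delta_wu(g)=u(g+w)-u(g)$. We use the measurable form of Fréchet's theorem (Kuczma, 2009, Chapter 15): if $u:\mathbb R^d\to\mathbb R$ is measurable and $\Delta_{w_1}\cdots\Delta_{w_K}u\equiv0$ for all $w_1,\dots,w_K$, then $u$ is a polynomial of degree less than $K$.

**Lemma A.1.** *Let $m\ge2$. Suppose (4) holds on a nonempty open set $\mathcal O\subseteq\mathcal P_m$ closed under adding linear functions. Then every $h_x$ is a polynomial of degree less than $K$, and (4) holds on all of $\mathcal P_m$.*

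*Proof.* Fix $x$ and vectors $w_y$ for $y\in\mathcal X$. Put $f_x(z)=w_x^\top z$. For $y\ne x$, put $e=\phi_x-\phi_y$ and

$$f_y(z)=\tfrac12(z-\phi_y)^\top H_y(z-\phi_y),\qquad H_y=\frac{w_ye^\top+ew_y^\top}{\|e\|^2}-\frac{(w_y^\top e)\,ee^\top}{\|e\|^4}.$$

Then $\nabla f_y(\phi_x)=w_y$ for all $y$, and $\nabla f_y(\phi_y)=0$ for $y\neq x$.

Fix $\mathcal L_0\in\mathcal O$. If the $w_y$ are small enough, then $\mathcal L_0+a^\top z+\sum_{y\in Y}f_y$ lies in $\mathcal O$ for every $a$ and every $Y\subseteq\mathcal X$. Apply (4) to these losses and sum over $Y$ with signs $(-1)^{K-|Y|}$.

The term of a state $y\neq x$ cancels, since it does not depend on whether $y\in Y$. The right side cancels, since $J$ is linear and $K\ge2$. What remains is

$$\Big(\prod_y\Delta_{w_y}\Big)h_x\big(\nabla\mathcal L_0(\phi_x)+a\big)=0\qquad\text{for all }a.$$

For a positive integer $N$, the operator $\Delta_{Nw}$ is a sum of translates of $\Delta_w$. The identity therefore extends to all $w_y$, and Fréchet's theorem applies. Both sides of (4) are now polynomial in $\mathcal L$, so their equality extends from $\mathcal O$ to $\mathcal P_m$. □

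### A.2 Products of Directional Derivatives

We work with polynomials in $(z,v)\in\mathbb R^d\times\mathbb R^d$. Let $\Omega_{j,k}$ be the space of those homogeneous of degree $j$ in $z$ and $k$ in $v$. By polarization, it is spanned by the products $(w^\top z)^j(g^\top v)^k$.

Put $r=m-1$ and $D=v^\top\nabla_z$, and define

$$W_k=\operatorname{span}\{Df_1\cdots Df_k:\ f_i\in\mathcal P_m\}=\operatorname{span}\{(Df)^k:\ f\in\mathcal P_m\}.$$

The second equality is again polarization. The $f_i$ may be taken homogeneous. Hence $W_k$ is the direct sum of its intersections with $\Omega_{j,k}$ for $0\le j\le kr$.

**Lemma A.2.** *If $k\ge2$ and $j<kr$, then $\Omega_{j,k}\subseteq W_k$.*

*Proof.* **Case $k=2$.** It suffices to show that $s^j(Dt)^2\in W_2$ for linear forms $s,t$ in $z$. If $j\le r$, use

$$s^j(Dt)^2=D(s^jt)\,Dt-\tfrac12D(s^j)\,D(t^2).$$

If $r<j<2r$, write $j=r+q$ with $1\le q<r$. Put $X=s^{j-2}t^2(Ds)^2$ and $Y=s^{j-1}t\,Ds\,Dt$. Then

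$$\begin{aligned}
D(s^{r+1})\,D(s^{q-1}t^2)&=(r+1)\big[(q-1)X+2Y\big],\\
D(s^{q+1})\,D(s^{r-1}t^2)&=(q+1)\big[(r-1)X+2Y\big],\\
D(s^rt)\,D(s^qt)&=rqX+jY+s^j(Dt)^2.
\end{aligned}$$

The left sides lie in $W_2$. Since $q\ne r$, the first two lines give $X,Y\in W_2$. The third line then gives the claim.

**Induction for $k\ge3$.** A monomial in $\Omega_{j,k}$ factors as $PP'$, where $P\in\Omega_{j_1,2}$ with $j_1\le2r-1$, and $P'\in\Omega_{j_2,k-2}$ with $j_2\le(k-2)r$.

By the first case and the grading, $P$ is a linear combination of products $Df_1\,Df_2$ of homogeneous factors whose $z$-degrees sum to $j_1$. In each product one factor, say $Df_2$, has $z$-degree at most $r-1$. Then $P'\,Df_2$ has $z$-degree less than $(k-1)r$, so it lies in $W_{k-1}$ by induction. Multiplying by $Df_1$ gives an element of $W_k$. □

For the top degree we use the Fischer inner product $\langle P,P'\rangle=(P(\partial)P')(0)$. Monomials are orthogonal for it, and multiplication by a variable is adjoint to differentiation in that variable. In particular, $D^*=z^\top\nabla_v$. A homogeneous polynomial $R(v)$ of degree $k$ satisfies

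$$\langle R,(g^\top v)^k\rangle=k!\,R(g).\tag{14}$$

**Lemma A.3.** *Let $k\ge2$, $n=kr$ and $W=W_k\cap\Omega_{n,k}$. The orthogonal complement of $W$ in $\Omega_{n,k}$ is the space $\mathcal A$ of polynomials satisfying (6), with $v$ in place of $g$.*

*Proof.* The space $W$ is spanned by the powers $(Df)^k$ with $f$ homogeneous of degree $m$. If $d=1$, then $W=\Omega_{n,k}$ and $\mathcal A=\{0\}$. Assume from now on that $d\ge2$.

**Inclusion $\mathcal A\subseteq W^\perp$.** For $m=2$, each $Df$ is symmetric under exchanging $z$ and $v$. This exchange is an isometry, so antisymmetric polynomials are orthogonal to $W$.

For $m\ge3$, Euler's identity gives $D^*Df=mf$. Hence $(D^*)^{k-1}(Df)^k=\gamma D(f^k)$ with $\gamma=(k-1)!\,m^{k-1}$. It follows that

$$\langle D^{k-1}(v^\top T),(Df)^k\rangle=\gamma\langle v^\top T,D(f^k)\rangle=\gamma\langle z^\top T,f^k\rangle=0.$$

**Inclusion $W^\perp\subseteq\mathcal A$.** Let $GL_d(\mathbb R)$ act by the substitutions $(z,v)\mapsto(Az,Av)$. The space $W$ is invariant. So is $\mathcal A$, because the substitutions commute with $D$, with $D^*$ and with the exchange of $z$ and $v$.

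Put $\theta=z_1v_2-z_2v_1$. Since $n\ge k$, Pieri's rule (Fulton and Harris, 1991, Lectures 6 and 15) gives

$$\Omega_{n,k}=U_0\oplus\dots\oplus U_k.$$

Here the $U_i$ are irreducible and pairwise non-isomorphic, and $U_i$ is generated by the highest weight vector

$$\omega_i=z_1^{n-i}v_1^{k-i}\theta^i.$$

The adjoint of substitution by $A$ is substitution by $A^\top$. Each $U_i^\perp$ is therefore invariant and equals the sum of the other summands.

Let $P_j=D(z_1^{m-j}z_2^j)$ for $0\le j\le m$, and let $G=z_1^{m-2}\theta$. With $\zeta=z_2/z_1$, we have $P_j=\zeta^jP_0+j\zeta^{j-1}G$. Substituting gives

$$G^2=P_1^2-P_0P_2,\qquad 2G^3=P_0^2P_3-3P_0P_1P_2+2P_1^3,$$

where the second identity needs $m\ge3$. Moreover, $P_0^{k-i}G^i=m^{k-i}\omega_i$. Thus $W$ contains $U_i$ for all even $i$. If $m\ge3$, it contains $U_i$ for all $i\ne1$.

For $m=2$, it follows that $W^\perp$ lies in the sum of the $U_i$ with $i$ odd. Their generators $\omega_i$ are antisymmetric because $n=k$. So $W^\perp\subseteq\mathcal A$.

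For $m\ge3$, it follows that $W^\perp\subseteq U_1$. Take $T=z_1^{km-2}(-z_2,z_1,0,\dots,0)^\top$, so that $v^\top T=z_1^{km-2}\theta$. Since $D\theta=0$, the polynomial $D^{k-1}(v^\top T)$ is a nonzero multiple of $\omega_1$. Hence $U_1\subseteq\mathcal A$. □

### A.3 Proof of Theorem 1

By Lemma A.1, we may assume that the $h_x$ are polynomials of degree less than $K$. Split them into homogeneous parts as in (7). Replace $\mathcal L$ by $t\mathcal L$ in (4) and compare powers of $t$. This shows that $h$ has order $m$ iff $\mathbb E[b_x]=0$, the linear part has order $m$, and each part $R$ of degree $k\ge2$ satisfies

$$\mathbb E[R_x(\nabla f(\phi_x))]=0\qquad\text{for all }f\in\mathcal P_m.\tag{15}$$

It remains to show that (15) is equivalent to $R\in\mathcal N_k$. On polynomials homogeneous of degree $k$ in $v$, define

$$\Lambda(P)=\tfrac1{k!}\,\mathbb E\langle R_x,P(\phi_x,\cdot)\rangle.$$

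By (14),

$$\Lambda\big((Df)^k\big)=\mathbb E[R_x(\nabla f(\phi_x))],\qquad\Lambda\big(q(z)(g^\top v)^k\big)=\mathbb E[q(\phi_x)R_x(g)].\tag{16}$$

So (15) says that $\Lambda$ vanishes on $W_k$. By Lemma A.2,

$$W_k=\bigoplus_{j<n}\Omega_{j,k}\ \oplus\ W.$$

By (16), vanishing on the summands with $j<n$ is condition (5). On $\Omega_{n,k}$ we have $\Lambda(P)=\langle M,P\rangle/(n!\,k!)$, since both sides equal $M(w,g)$ at $P=(w^\top z)^n(g^\top v)^k$. By Lemma A.3, vanishing on $W$ is condition (6). □

### A.4 Proof of Proposition 1

We first record three facts.

**(F1)** *If $c_j>0$, then $c_{j+1}<c_j$.* Otherwise $\mathcal P_j$ and $\mathcal P_{j+1}$ restrict to the same space of functions on the embedded points. That space is closed under multiplication by coordinates, so it contains the restriction of every polynomial. The points are distinct, so it is all of $\mathbb R^{\mathcal X}$. This gives $c_j=0$, a contradiction.

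**(F2)** *If $c_{2m-2}\ge1$, the embedding is not $m$-rigid.* For $0\ne\alpha\in\mathcal D_{2m-2}$, the family $R_x(g)=\alpha_xg_1^2$ satisfies (5) and has $M=0$.

**(F3)** *If $c_{2m-3}\le1$, the embedding is $m$-rigid.* Let $R\in\mathcal N_k$. Since $n-1\ge2m-3$, we have $c_{n-1}\le1$. If $c_{n-1}=0$, then $R=0$ by (5).

Otherwise $R_x=\alpha_xu$, where $\alpha$ spans $\mathcal D_{n-1}$ and $u$ is a polynomial. Then $M(z,g)=P(z)u(g)$ with $P(z)=\mathbb E[\alpha_x(z^\top\phi_x)^n]$. By (F1), $c_n=0$, so $P\ne0$. Applying (15) to $f(z)=(w^\top z)^m/m$ gives $P(w)u(w)=0$ for all $w$. Hence $u=0$.

**Part 1.** Let $\mathcal H_k$ be the space of homogeneous polynomials of degree $k$, of dimension $\binom{d+k-1}{k}$. For $m=2$, condition (5) says that $R\in\mathcal D_{k-1}\otimes\mathcal H_k$.

The map $\alpha\mapsto\mathbb E[\alpha_x(z^\top\phi_x)^k]$ on $\mathcal D_{k-1}$ has kernel $\mathcal D_k$. Its image $U\subseteq\mathcal H_k$ therefore has dimension $c_{k-1}-c_k$. Consequently, $R\mapsto M$ has kernel $\mathcal D_k\otimes\mathcal H_k$ and image $U\otimes\mathcal H_k$.

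An antisymmetric element of $U\otimes\mathcal H_k$ also lies in $\mathcal H_k\otimes U$, and hence in $U\otimes U$. These elements thus form the exterior square of $U$, which proves (8).

If $c_1\le1$, the embedding is rigid by (F3). If $c_1\ge2$, then either $c_2\ge1$ or $c_1-c_2\ge2$, so (8) is positive at $k=2$. Finally, $c_1=K-\delta-1$.

**Part 2.** If $K\le\delta+2m-2$, then $c_1\le2m-3$. By (F1), $c_{2m-3}\le1$, and (F3) applies.

For sharpness, take $2m$ collinear points and $\delta-1$ further points that raise the affine dimension to $\delta$. The restrictions of $\mathcal P_{2m-2}$ to the line form a space of dimension $2m-1$. So $c_{2m-2}\ge1$, and (F2) applies.

**Part 3.** The monomials $z^\beta$ with all $\beta_i<K_i$ form a basis of the functions on the grid. Every other monomial reduces to these without increasing its degree, by division by the polynomials vanishing on the levels of each coordinate. Hence $c_j$ counts the basis monomials of degree greater than $j$.

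Exactly one basis monomial has the maximal degree $N=\sum_i(K_i-1)$. If $N\le2m-2$, then $c_{2m-3}\le1$. Otherwise $c_{2m-2}\ge1$. Apply (F3) and (F2), respectively. □

## B PROOF: UNIQUENESS OF ZGR

**ZGR has the stated properties.** Normalization, linearity in $\dot\pi$ and Axioms 3 and 4 can be read off (2). Its mean at a fixed $g$ is $g^\top\dot\mu$, so it has order $1$. On $f(z)=\frac12(z-\mu)^\top H(z-\mu)$, with $H$ symmetric, its mean is

$$\tfrac12\sum_x\dot\pi_x(\phi_x-\mu)^\top H(\phi_x-\mu)=J[f].$$

By linearity in the loss, it has order $2$.

**Reduction to a bilinear map.** Consider another rule with these properties. By Axiom 3, it suffices to compare the two rules on the one-hot embedding $\phi_x=e_x$.

For $u,t\in\mathbb R^{\mathcal X}$, let $\Gamma_x(u,t)$ be their difference at state $x$, with incoming gradient $u$ and $\dot\pi_y=\pi_y(t_y-\mathbb E t)$. The one-hot embedding has $K=\delta+1$ and is $2$-rigid by Proposition 1. By Theorem 1 and normalization, $\Gamma$ is linear in $u$. It is linear in $t$ by the definition of a rule.

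We will use the following merging property. If $u$ and $t$ are constant on the classes of a partition with at least two classes, then $\Gamma_x(u,t)$ equals the corresponding difference in the merged problem. To see this, use Axiom 3 with $A=u^\top$ to pass to the scalar embedding $x\mapsto u_x$ at $g=1$. Then merge by Axiom 4, and return to the one-hot embedding by Axiom 3.

Define the trilinear form $\Theta(w,u,t)=\mathbb E[w_x\Gamma_x(u,t)]$. It determines $\Gamma$ because $\pi>0$. Both rules are unbiased for the losses $u^\top z$ and $\frac12(u^\top z)^2$, and the latter has gradient $u_xu$ at $e_x$. Also, a constant $t$ gives $\dot\pi=0$. Therefore

$$\Theta(\mathbf 1,u,t)=0,\qquad\Theta(u,u,t)=0,\qquad\Theta(w,u,\mathbf 1)=0.$$

So $\Theta$ is antisymmetric in its first two arguments and vanishes when any argument is constant. It thus descends to $\mathbb R^{\mathcal X}/\mathbb R\mathbf 1$, which has dimension $K-1$.

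**Two states.** An antisymmetric form on a one-dimensional space is zero. Hence $\Gamma=0$.

**Three states.** By merging and the two-state case, $\Gamma(\mathbf 1_Y,\mathbf 1_Y)=0$ for every nonempty proper subset $Y$. Taking $Y=\{y\}$, $\{y'\}$ and $\{y,y'\}$ gives

$$\Gamma(e_y,e_y)=0,\qquad\Gamma(e_y,e_{y'})=-\Gamma(e_{y'},e_y).$$

So $\Theta$ is also antisymmetric in its last two arguments. An alternating trilinear form on a two-dimensional space is zero.

**More states.** Each $\Gamma(e_y,e_{y'})$ reduces to a problem with at most three states, by merging all states other than $y$ and $y'$. It therefore vanishes, and bilinearity gives $\Gamma=0$. This proves Theorem 2. □

## C PROOFS: MINIMUM VARIANCE ESTIMATORS

### C.1 Proof of Theorem 3

By Corollary 1, there is a GST estimator $g^\top S^0_x$ of order $m$. Equip families of vectors with the inner product $\mathbb E[S_x^\top\Sigma S'_x]$. Project $S^0$ orthogonally onto the subspace

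$$\{(\Sigma^{-1}\nabla f(\phi_x))_x:\ f\in\mathcal P_m\},$$

and write the result as $S^*_x=\Sigma^{-1}\nabla\psi(\phi_x)$. For every $f\in\mathcal P_m$,

$$\mathbb E[\nabla f(\phi_x)^\top S^*_x]=\mathbb E[\nabla f(\phi_x)^\top S^0_x]=J[f].$$

So $h^*$ has order $m$.

Let $h$ be normalized and of order $m$. For each $a$, the variables $h_x(a)$ and $h^*_x(a)$ have the same mean. Hence

$$\mathbb V_x[h_x(a)]=\mathbb V_x[h^*_x(a)]+\mathbb E_x\big[(h_x(a)-h^*_x(a))^2\big]+2\,\mathbb E_x\big[h^*_x(a)(h_x(a)-h^*_x(a))\big].$$

Expand $h$ by (7). As a function of $\phi_x$, the value $h^*_x(a)$ is a polynomial of degree at most $m-1$, and $m-1\le k(m-1)-1$ for $k\ge2$. By (5), it is orthogonal to every $R^{(k)}_x(a)$.

The last expectation thus equals $\mathbb E_x[(a^\top S^*_x)\,a^\top(S_x-S^*_x)]$. This is integrable in $a$, with mean

$$\mathbb E\big[\nabla\psi(\phi_x)^\top(S_x-S^*_x)\big]=J[\psi]-J[\psi]=0.$$

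Averaging over $a$ gives (11), where both sides may be infinite. □

### C.2 Proof of Theorem 4

**Reduction to a vector field.** For $h$ in the class, put $F(g)=\mathbb E_x[h_x(g)(\phi_x-\mu)]$, and let $F'$ be its Jacobian. Since $\mathbb E_x[\nabla h_x]=\dot\mu$, definition (10) becomes

$$B_h=F'+F'^\top-\dot V.$$

Projecting $h_x(g)$ onto the affine functions of $\phi_x$ gives $\mathbb V_x[h_x(g)]\ge F(g)^\top V^{-1}F(g)$. Equality holds for the estimator

$$g^\top\dot\mu+F(g)^\top V^{-1}(\phi_x-\mu),$$

which has the same field $F$. Minimizing (12) is therefore equivalent to minimizing

$$Q(F)=\mathbb E_a\Big[F^\top V^{-1}F+\tfrac\tau2\|F'+F'^\top-\dot V\|_F^2\Big]$$

over $C^1$ fields with $F(0)=0$. Minimizing over GST corresponds to restricting to linear fields.

**First variation.** The left side of (13) is a positive definite operator on symmetric matrices, because $\operatorname{tr}(CVC\Sigma^{-1})\ge0$. So $C$ exists and is unique.

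The estimator $h^\tau$ has field $F_\tau(a)=VC\Sigma^{-1}a$ and bias matrix $-C/\tau$. Hence

$$Q(F_\tau)=\operatorname{tr}(CVC\Sigma^{-1})+\frac{\|C\|_F^2}{2\tau}=\tfrac12\operatorname{tr}(C\dot V).$$

Whenever $Q(F_\tau+G)$ is finite, expanding the squares gives

$$Q(F_\tau+G)-Q(F_\tau)=2\,\mathcal S(CG)+\mathbb E_a\Big[G^\top V^{-1}G+\tfrac\tau2\|G'+G'^\top\|_F^2\Big],\tag{17}$$

where

$$\mathcal S(u)=\mathbb E_a\big[a^\top\Sigma^{-1}u(a)-\operatorname{div}u(a)\big].$$

This is the functional in Stein's (1972) characterization of the normal law. We prove the two directions that we need.

**Part 1.** For a linear field $u(a)=Aa$, we have $\mathcal S(u)=\operatorname{tr}A-\operatorname{tr}A=0$. So (17) is nonnegative for every linear $G$.

**Part 2.** Let $\rho$ be the density of $\mathcal N(0,\Sigma)$, and suppose $Q(F_\tau+G)<\infty$. Then $G$ and $\operatorname{div}(CG)=\frac12\operatorname{tr}(C(G'+G'^\top))$ are square integrable under $\rho$.

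Thus $\rho\,CG$ is an integrable $C^1$ field with integrable divergence. Multiplying by smooth cutoffs of growing radius shows that its divergence integrates to zero. That integral equals $-\mathcal S(CG)$, so (17) is nonnegative.

**Part 3.** Suppose that $C$ is invertible and $F_\tau$ is a minimizer. Let $u$ be a bounded smooth field with bounded derivative. Apply (17) to $G=\varepsilon C^{-1}(u-u(0))$, with small $\varepsilon$ of either sign. This gives $\mathcal S(u-u(0))=0$. Since $\mathbb E[a]=0$, we obtain $\mathcal S(u)=0$.

Now use the real and imaginary parts of $u(a)=e^{i\xi^\top a}\Sigma w$, for arbitrary $\xi,w\in\mathbb R^d$. They show that the characteristic function $\chi$ of $a$ satisfies

$$\nabla\chi(\xi)=-\Sigma\xi\,\chi(\xi).$$

Hence $\chi(\xi)=e^{-\xi^\top\Sigma\xi/2}$, and $a$ is Gaussian.

For non-Gaussian $a$, some estimator therefore has a smaller objective than $h^\tau$. By Part 1, it is nonlinear and improves on every GST estimator. □
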